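# DOA and power estimation from fixed linear reductions of the array covariance: order KL statistics are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how far the sample covariance of a uniform linear array can be compressed by a fixed linear map without losing accuracy. The array has $L$ sensors and receives at most $K<L$ uncorrelated Gaussian sources in white Gaussian noise. We construct a map onto $O(KL/\varepsilon)$ real numbers that retains a fraction $1-\varepsilon$ of the Fisher information, simultaneously for all directions, powers and noise levels. No separation or bound on the dynamic range is assumed. Conversely, a fixed linear map needs $\Omega(\eta^4KL)$ numbers if, in every such scene, it permits a large-sample variance within a factor $1/\eta$ of the Cramér–Rao bound, either for the directions or for the powers. The usual diagonal average already has an unbounded loss with three sources. We also show that $O(KL)$ numbers preserve, up to an absolute factor, the number of snapshots needed to distinguish any two scenes. The construction is random and dense, so it saves data rather than arithmetic.

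*Keywords:* Direction-of-arrival and power estimation; Virtual single measurement vector; Fisher information; Covariance compression; Inverse Toeplitz matrices

## 1. Introduction

Most methods for estimating directions of arrival (DOAs) and source powers begin by reducing the array data. In the Gaussian model the sample covariance is sufficient, but it contains $L^2$ real numbers for $L$ sensors. Smaller summaries are attractive for storage and transmission, and they lead to smaller fitting problems.

Sparse reconstruction methods illustrate the choices. The method of Yin and Chen [1] keeps the whole covariance. The $\ell_1$-SVD method [2] keeps $K$ data-dependent vectors, where $K$ is the number of sources. Tian, Sun and Zhao [3] sought to remove this dependence on $K$. They average the diagonals of the sample covariance to form a virtual single measurement vector (VSMV) of $2L-1$ real numbers. They then fit this vector with a whitened residual and compare the result numerically with the Cramér–Rao lower bound (CRLB). Their approach raises a question that precedes the choice of a fitting algorithm: can a fixed reduction whose size does not grow with $K$ retain the accuracy of the full data, and if not, what size is needed?

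Several partial answers are known. Diagonal averaging can degrade subspace estimators [4,5]. Romero, López-Valcarce and Leus [6] found the compression limits for *identifying* a Toeplitz covariance, for which $O(L)$ statistics suffice. Beamspace reductions can preserve accuracy when they are matched to the source directions [7,8], and a recent study treats reconfigurable analog front ends [9]. Without such matching, Pakrooh et al. [10] showed, for parameters in the mean, that isotropic random compression retains on average only the same fraction of the information as of the dimensions. We know of no earlier fixed reduction of size $o(L^2)$ with a uniform guarantee of small loss for several sources, and of no lower bound of order $KL$.

In this paper, we prove that the required size is $\Theta(KL)$. The result concerns uncorrelated Gaussian sources in white noise, reductions that are linear in the sample covariance, and any fixed worst-case efficiency strictly between zero and one. The main step is an inequality for derivatives of inverse Toeplitz matrices. It shows that the score matrices of all $K$-source scenes lie in one ellipsoid of trace $O(KL)$, whatever the condition number of the covariance.

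Section 2 defines the problem and examines diagonal averaging. Section 3 gives the main theorems and the construction. Section 4 derives a finite-sample consequence, and Section 5 concludes. The three main proofs are in the appendices.

## 2. Background

### 2.1. Signal model

Let $a(\omega)=[1,e^{j\omega},\ldots,e^{j(L-1)\omega}]^{\mathrm T}$ be the steering vector at electrical angle $\omega$. The snapshots $y(1),\ldots,y(T)$ are independent, zero-mean circular Gaussian vectors with covariance

$$R=\sigma^2I+\sum_{i=1}^{K'}P_i\,a(\omega_i)a(\omega_i)^H. \tag{1}$$

The angles are distinct modulo $2\pi$, and $P_i,\sigma^2>0$. We call this a *scene*, and write $\mathcal R_K$ for the set of scenes with $K'\le K$. All $2K'+1$ parameters are unknown. The sample covariance is $\hat R=T^{-1}\sum_t y(t)y(t)^H$.

Let $\mathcal H$ be the real space of $L\times L$ Hermitian matrices, with $\langle G,H\rangle=\operatorname{tr}(GH)$. For matrices and vectors, respectively, put

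$$\|G\|_R^2=\operatorname{tr}(G^HRGR),\qquad \|p\|_R^2=p^HRp.$$

Indices start at zero, and the *length* of a diagonal is its number of entries. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 2.2. DOA and power estimation as a data reduction problem

A *fixed linear reduction* records

$$s_i=\langle G_i,\hat R\rangle,\qquad i=1,\ldots,m, \tag{2}$$

where the $G_i\in\mathcal H$ depend on neither the scene nor the data. Only their span $W$ matters.

The statistic $\langle G,\hat R\rangle$ has variance $\|G\|_R^2/T$. For a perturbation $X$ of $R$, define

$$J_W(R;X)=\max_{0\ne G\in W}\frac{\langle G,X\rangle^2}{\|G\|_R^2}. \tag{3}$$

We call $H=R^{-1}XR^{-1}$ the *score matrix*. The Fisher information of one full snapshot is $J(R;X)=\|H\|_R^2$. Since $\langle G,X\rangle=\operatorname{tr}(GRHR)$, orthogonal projection gives

$$J_W(R;X)=J(R;X)-\min_{G\in W}\|H-G\|_R^2. \tag{4}$$

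By the Cramér–Rao inequality, the exact Fisher information of (2) is at least $TJ_W$ for every $T$.

For one scalar parameter $\vartheta$ of the scene, define

$$V_W(\vartheta)=\min\left\{\|G\|_R^2:\ G\in W,\ \langle G,\partial_\vartheta R\rangle=1,\ \langle G,\partial_{\vartheta'}R\rangle=0\ \text{for all }\vartheta'\ne\vartheta\right\}, \tag{5}$$

with $\min\emptyset=\infty$. When the information matrix defined by (3) is invertible, $V_W$ is a diagonal entry of its inverse. Then $V_W/T$ is the smallest large-sample variance of a consistent estimator that is a smooth function of (2), and optimally weighted moment matching attains it [11,12]. For $W=\mathcal H$ we obtain the per-snapshot bound $\operatorname{CRLB}(\vartheta)$.

### 2.3. The loss of the sum-average vector

For the VSMV of [3], $W$ is the space of Hermitian Toeplitz matrices. The following loss persists under optimal weighting.

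**Proposition 1.** *Let $W$ be this space and $L\ge4$. Fix three distinct angles with $e^{jL\omega_1}\ne e^{jL\omega_2}$, fix $P_3$ and $\sigma^2$, and let $P_1=P_2=Q\to\infty$. For $\vartheta=\omega_3$ or $P_3$, the CRLB stays bounded, while $V_W(\vartheta)$ grows at least linearly in $Q$.*

**Proof.** If $G_{kl}=h_{k-l}$, then

$$(Ga(\omega))_{k+1}-e^{j\omega}(Ga(\omega))_k=h_{k+1}-e^{jL\omega}h_{k+1-L}.$$

Write $a_i=a(\omega_i)$. A Toeplitz matrix annihilating $a_1$ and $a_2$ is therefore diagonal, and hence zero. So, for some $c'>0$ independent of $Q$,

$$\|G\|_R^2\ge\sigma^2Q(\|Ga_1\|^2+\|Ga_2\|^2)\ge c'Q\|G\|_F^2\qquad(G\in W).$$

The constraint $\langle G,\partial_\vartheta R\rangle=1$ bounds $\|G\|_F$ from below. This proves the growth of $V_W$.

Let $\Pi$ project onto $\{a_1,a_2\}^\perp$. The vectors $v=\Pi a_3$ and $u=\Pi a'(\omega_3)$ are independent, by the confluent Vandermonde determinant. Hence $\Pi$, $vv^H$ and $vu^H+uv^H$ are independent. Some $G=\Pi G\Pi$ therefore meets the constraints of (5) in $\mathcal H$, and its norm $\|G\|_R$ does not depend on $Q$. ∎

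## 3. DOA and power estimation from reduced data

We first state the two bounds on the size of a reduction. We then describe the construction and its use.

### 3.1. Theory on the size of a reduction

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $1\le K<L$, $0<\varepsilon<1$ and $m\ge CKL/\varepsilon$. With probability at least $1-2e^{-m/64}$, the span $W$ of the $m$ random matrices of Section 3.2 satisfies*

$$J_W(R;X)\ge(1-\varepsilon)J(R;X) \tag{6}$$

*simultaneously for all $R\in\mathcal R_K$ and all Hermitian Toeplitz $X$. In particular, $V_W(\vartheta)\le\operatorname{CRLB}(\vartheta)/(1-\varepsilon)$ for every parameter of every such scene.*

**Proof.** See Appendix B.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le K<L$ and $0<\eta\le1$. Suppose that a subspace $W\subset\mathcal H$ satisfies $V_W(\omega_i)\le\operatorname{CRLB}(\omega_i)/\eta$ for every source of every scene in $\mathcal R_K$. Then*

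$$\dim W\ge c\,\eta^4KL. \tag{7}$$

*The same holds with the powers $P_i$ in place of the angles.*

**Proof.** See Appendix C.

Three remarks are in order.

(i) For every fixed efficiency $\eta\in(0,1)$, the least possible size is $\Theta(KL)$, uniformly over $1\le K<L$. We do not claim that the dependence on $\varepsilon$ or $\eta$ is optimal.

(ii) Inequality (6) covers every Toeplitz perturbation. It therefore also preserves the information about an additional weak source or a weak diffuse background.

(iii) Theorem 2 does not rely on colliding sources. Its scenes consist of strong interferers on a grid of spacing $2\pi/L$ and one source halfway between two grid points.

### 3.2. Construction of the reduction

The discrete Chebyshev polynomials of degrees $r=0,\ldots,n-1$ are the real orthonormal polynomials on $\{0,\ldots,n-1\}$. For $n<L$, place one of them, multiplied by $1/\sqrt2$ or $j/\sqrt2$, on the lower diagonal of length $n$, and place its conjugate on the upper one. For $n=L$, place it on the main diagonal.

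This gives an orthonormal basis $\{F_\alpha\}$ of $\mathcal H$, in which each element has a length $n$ and a degree $r$. The elements of degree zero yield the VSMV. Assign the weights

$$\lambda_\alpha=\begin{cases}1,&r=0,\\[2pt] \dfrac nL+\left(\dfrac nL\right)^{1/4}\left(\dfrac rK\right)^{3/2},&r\ge1,\end{cases}\qquad \|H\|_*^2=\sum_\alpha\lambda_\alpha\langle H,F_\alpha\rangle^2. \tag{8}$$

For $x>0$ we have $\sum_{r\ge1}(1+(r/x)^{3/2})^{-1}\le3x$. Taking $x=K\sqrt{n/L}$ gives

$$\sum_\alpha\lambda_\alpha^{-1}\le2L+6K\sum_{n=1}^L\sqrt{L/n}\le14KL. \tag{9}$$

The reduction is drawn once, as

$$G_i=\sum_\alpha\lambda_\alpha^{-1/2}\,\Omega_{\alpha i}F_\alpha,\qquad i=1,\ldots,m, \tag{10}$$

with independent standard real Gaussian variables $\Omega_{\alpha i}$. The next theorem explains the weights.

**Theorem 3.** *Let $1\le K<L$, and let $R\in\mathcal R_K$ be scaled so that $\sigma^2=1$. For every Hermitian Toeplitz $X$, the score matrix $H=R^{-1}XR^{-1}$ satisfies $\|H\|_*\lesssim\|H\|_R$.*

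**Proof.** See Appendix A.

### 3.3. The resulting estimator

Add the $2L-1$ sum-average statistics to (10), and discard linearly dependent ones. Write $R=\sum_i x_iX_i$ in a real basis of the Hermitian Toeplitz matrices, and set $A_{ki}=\langle G_k,X_i\rangle$. Standard two-step moment matching then reads as follows.

1. Form the Toeplitz estimate $\tilde R$ from the sum-averages.
2. Compute $\tilde D_{kl}=\operatorname{tr}(G_k\tilde RG_l\tilde R)$.
3. Return $\hat x=(A^{\mathrm T}\tilde D^{-1}A)^{-1}A^{\mathrm T}\tilde D^{-1}s$.

For a fixed scene, $\tilde R\to R$ almost surely, so the inverses eventually exist. By the central limit theorem and Slutsky's lemma, $\sqrt T(\hat x-x)$ is asymptotically normal, with inverse covariance given by the form $J_W$. Under (6), its covariance is at most $(1-\varepsilon)^{-1}$ times the full-data CRLB matrix for $x$.

The final fit of angles and powers can thus still use a single vector of length $2L-1$. The additional statistics serve to correct that vector.

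### 3.4. Discussions

#### 3.4.1. Required prior knowledge

The design uses only $L$, $\varepsilon$ and an upper bound $K$ on the number of sources. Theorem 2 does not apply to reductions chosen after a pilot estimate, or to nonlinear functions of $\hat R$.

#### 3.4.2. Computational complexity

Direct evaluation of (2) with the matrices (10) takes $O(mL^2)$ operations. Our constants are also large. The theorems settle the order of the number of statistics, but they do not provide a fast implementation.

#### 3.4.3. Correlated sources

Theorem 3 uses the Toeplitz structure of $R$, so Theorem 1 makes no claim for correlated sources or nonuniform arrays.

## 4. Resolution with finitely many snapshots

Because (6) holds for all Toeplitz perturbations, it also controls scenes that are a finite distance apart. An example is one source versus two closely spaced sources.

**Corollary 1.** *For $1\le K<L$ there is a fixed linear reduction of size $O(KL)$ with the following property. Let $R_0,R_1\in\mathcal R_K$. If some test based on $T$ full snapshots distinguishes them with both error probabilities at most $1/4$, then so does a test based on the reduction of $256T$ snapshots.*

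**Proof.** Choose $W$ satisfying (6) on $\mathcal R_{2K}$ with $\varepsilon=1/2$. If $2K\ge L$, take $W=\mathcal H$. Put $R=(R_0+R_1)/2$, $X=R_1-R_0$ and $d^2=J(R;X)$.

Suppose first that $d\le1$. The eigenvalues of $R^{-1/2}R_iR^{-1/2}$ are $1+x_k$, with $|x_k|\le1/2$ and $\sum x_k^2=d^2/4$. The Kullback–Leibler divergence of $R_i$ from $R$ is $\sum(x_k-\log(1+x_k))\le d^2/4$ per snapshot. By Pinsker's inequality and the triangle inequality, the two hypotheses are at total variation distance at most $\sqrt{Td^2/2}$. The assumed test therefore forces $Td^2\ge1/2$. This also holds trivially when $d>1$.

By (6), some $G\in W$ has $\|G\|_R=1$ and $\langle G,X\rangle\ge d/\sqrt2$. Since $R_i\preceq2R$, the statistic $\langle G,\hat R\rangle$ from $T'$ snapshots has variance at most $4/T'$ under either hypothesis. Threshold it midway between its two means. Chebyshev's inequality bounds each error by $32/(T'd^2)$, which is at most $1/4$ for $T'=256T$. ∎

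## 5. Conclusion

For uncorrelated Gaussian sources in white noise on a uniform linear array, order $KL$ fixed linear statistics of the sample covariance are necessary and sufficient for any fixed worst-case efficiency in $(0,1)$. A single virtual measurement vector identifies the covariance, but no fixed linear choice of it remains uniformly accurate as $K$ grows. The equivalent of $O(K)$ such vectors retains almost all the information, at every separation and signal-to-noise ratio. An explicit reduction of this size with fast evaluation remains to be found.

## Appendix A. Proof of Theorem 3

Put $N=\|H\|_R$. Since $R\succeq I$, the $R$-norms dominate the Euclidean and Frobenius norms. If $L<1200K$, the weights (8) are bounded and the theorem follows.

Otherwise let $t$ be the largest power of two not exceeding $L/(1200K)$, and put $\kappa=3K/L$. Then

$$t\asymp L/K,\qquad t\kappa\le1/400.$$

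Below, $\tau$ is an integer with $1\le\tau\le t$.

### A.1. The prediction polynomial

Identify a vector $p$ with $p(z)=\sum p_lz^l$, and a matrix $H$ with $H(z,w)=\sum H_{kl}z^k\bar w^l$. Norms and integrals of functions refer to normalized measure on the unit circle. Define

$$p^\sharp(z)=z^L\,\overline{p(1/\bar z)},\qquad \mathcal D(p)=\sum_l l|p_l|^2,\qquad \varphi=\frac{R^{-1}e_0}{\sqrt{(R^{-1})_{00}}}.$$

Thus $\|\varphi\|_R=1$ and $R^{-1}e_0=\varphi_0\varphi$.

We use three classical facts about positive definite Toeplitz matrices [13, Chapters 1–2]. The polynomial $\varphi$ has no zeros in the closed unit disc. The Bernstein–Szegő identity $\|p\|_R=\|p/\varphi\|$ holds for $\deg p<L$. Finally, the Christoffel–Darboux formula reads

$$(1-z\bar w)R^{-1}(z,w)=\varphi(z)\overline{\varphi(w)}-\varphi^\sharp(z)\overline{\varphi^\sharp(w)}. \tag{11}$$

Set $\beta=\varphi^\sharp/\varphi=\sum_{s\ge1}\beta_sz^s$, so that $|\beta|=1$ on the circle. Let $\Phi,\Psi,B$ be the $L\times L$ lower triangular Toeplitz matrices of $\varphi,\varphi^\sharp,\beta$. Then $B=\Phi^{-1}\Psi$, and (11) gives the Gohberg–Semencul form

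$$R^{-1}=\Phi\Phi^H-\Psi\Psi^H,\qquad \Phi^{-1}R^{-1}\Phi^{-H}=I-BB^H. \tag{12}$$

**Lemma 1.** *The following bounds hold.*

*(a) $\mathcal D(\varphi)\le K/2$. The same is true of the polynomial $\varphi^{[n]}$ defined from any leading $n\times n$ block of $R$.*

*(b) $\sum_{s\le L/2}|\beta_s|^2\le\kappa$.*

*(c) $|\beta(z)|\le1/10$ for $|z|=e^{-1/\tau}$.*

**Proof.** (a) At most $K$ eigenvalues of $R$ differ from one. Also $\|\Psi\|_F^2=\mathcal D(\varphi)$ and $\|\Phi\|_F^2=L\|\varphi\|^2-\mathcal D(\varphi)$. Taking traces in (12),

$$L-K\le\operatorname{tr}R^{-1}=L\|\varphi\|^2-2\mathcal D(\varphi)\le L-2\mathcal D(\varphi).$$

The argument applies to every leading block.

(b) Let $P$ project onto the span of the source steering vectors. Then $\Phi\Phi^H\succeq R^{-1}\succeq I-P$, so $\|\Phi^{-1}(I-P)\|\le1$. Also $\|B\|\le1$ by (12). If $P'$ projects onto the range of $\Phi^{-1}P$, then

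$$\|B\|_F^2=\|P'B\|_F^2+\|(I-P')\Phi^{-1}(I-P)\Psi\|_F^2\le K+K/2.$$

Now use $\|B\|_F^2=\sum_{s<L}(L-s)|\beta_s|^2$.

(c) By (b) and Cauchy–Schwarz, the terms with $s\le L/2$ contribute at most $\sqrt{\kappa\tau/2}\le1/20$. The remainder is bounded by $1+\sqrt{3K/2}$ on the unit circle and vanishes at zero to order greater than $L/2$. By Schwarz's lemma it contributes at most $e^{-600K}(1+\sqrt{3K/2})<1/20$. ∎

### A.2. Variation along the diagonals

Let $\chi$ be the derivative of $\varphi$ along the path $R-xX$ at $x=0$. The derivative of $R^{-1}$ is $H$, so (11) gives

$$(1-z\bar w)H(z,w)=\chi(z)\overline{\varphi(w)}+\varphi(z)\overline{\chi(w)}-\chi^\sharp(z)\overline{\varphi^\sharp(w)}-\varphi^\sharp(z)\overline{\chi^\sharp(w)}. \tag{13}$$

Also $\chi_0$ is real and $He_0=\chi_0\varphi+\varphi_0\chi$. Using $e_0=\varphi_0R\varphi$, we obtain

$$\chi=HR\varphi-\tfrac12(\varphi^HRHR\varphi)\varphi,\qquad\|\chi\|_R\le N. \tag{14}$$

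Define

$$\begin{aligned}\Delta(H)&=\sum_{k,l=1}^{L-1}\min(k,l)\,(L-\max(k,l))\,|H_{kl}-H_{k-1,l-1}|^2,\\ M(H)&=\sum_{k,l}(L-|k-l|)\,|H_{kl}|^2.\end{aligned}$$

On a diagonal $(u_0,\ldots,u_{n-1})$, the first form is $\sum_l l(n-l)|u_l-u_{l-1}|^2$. Its symmetric difference operator preserves the polynomials of degree at most $r$ and multiplies the coefficient of $l^r$ by $r(r+1)$. Its eigenvectors are therefore the discrete Chebyshev polynomials, and

$$\Delta(H)=\sum_\alpha r(r+1)\langle H,F_\alpha\rangle^2,\qquad M(H)=\sum_\alpha n\langle H,F_\alpha\rangle^2. \tag{15}$$

By (13), for $1\le k,l<L$,

$$H_{kl}-H_{k-1,l-1}=\chi_k\bar\varphi_l+\varphi_k\bar\chi_l-\bar\chi_{L-k}\varphi_{L-l}-\bar\varphi_{L-k}\chi_{L-l}.$$

The weight in $\Delta$ is at most both $k(L-l)$ and $l(L-k)$. Each of the four terms thus has weighted squared norm at most $\mathcal D(\varphi)\mathcal D(\chi^\sharp)$. Lemma 1(a) yields

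$$\Delta(H)\le8K\,\mathcal D(\chi^\sharp). \tag{16}$$

### A.3. Two kinds of score matrices

**Lemma 2.** *If every diagonal of $H$ of length at most $\tau$ has sum zero, then $\|\chi\|_R\le3N/\sqrt\tau$.*

**Proof.** Put $f=\chi/\varphi$ and $g=\chi^\sharp/\varphi$. Both are analytic on the closed disc, $f(0)$ is real and $g(0)=0$. On the circle $g=\beta\bar f$, so $\|f\|=\|g\|=\|\chi\|_R$. We bound the low and high Taylor coefficients of $g$ separately.

*Low coefficients.* In (13), put $\bar w=1/\zeta$, multiply by $\zeta^L$, divide by $(\zeta-z)\varphi(z)\varphi(\zeta)$, and let $\zeta\to z$. This gives

$$g'+f\beta'-\beta f'=\varphi^{-2}\sum_{k,l}H_{kl}z^{L-1+k-l}.$$

By hypothesis the right side is $O(z^\tau)$. Hence

$$sg_s=-\sum_{k+l=s}(k-l)\beta_kf_l\qquad(1\le s\le\tau).$$

Since $|k-l|\le s$, Young's inequality and Lemma 1(b) give

$$\|g_{\le\tau}\|\le\sqrt{\tau\kappa}\,\|f\|\le\|g\|/20. \tag{17}$$

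*High coefficients.* Let $\rho=e^{-1/\tau}$, and write $h_\rho(z)=h(\rho z)$ for any analytic $h$. By the Bernstein–Szegő identity in each variable, the coefficients of

$$\tilde H(z,w)=H(z,w)\big/\big(\varphi(z)\overline{\varphi(w)}\big)$$

have squared sum $N^2$. Cauchy–Schwarz along each diagonal gives $\|\tilde H(z,\rho z)\|\le N/\sqrt{1-\rho^2}$.

On the circle, put $u=f-\beta\,\overline{g_\rho}=\beta\,\overline{(g-g_\rho)}$. Equation (13) becomes

$$(1-\rho)\tilde H(z,\rho z)=u+\overline{f_\rho}-g\,\overline{\beta_\rho}.$$

By Lemma 1(c),

$$\|u+\overline{f_\rho}\|\le N/\sqrt\tau+\|g\|/10.$$

Moving the dilation across the inner product, we have

$$\int uf_\rho=f(0)^2-\int\beta f_\rho\,\overline{g_\rho}=f(0)^2-\int\beta_\rho f_{\rho^2}\,\bar g.$$

Its real part is at least $-\|f_\rho\|\|g\|/10$. Completing the square gives

$$\|u+\overline{f_\rho}\|^2\ge\|u\|^2-\|g\|^2/100.$$

Therefore

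$$(1-e^{-1})\|g_{>\tau}\|\le\|g-g_\rho\|=\|u\|\le N/\sqrt\tau+\|g\|/5.$$

Together with (17), this yields $\|g\|\le1.6N/\sqrt\tau+0.37\|g\|$, which proves the lemma. ∎

**Lemma 3.** *If $X$ vanishes on all diagonals of length greater than $\tau$, then*

$$M(H)\lesssim K\tau N^2,\qquad\mathcal D(\chi^\sharp)\lesssim K\left(N^2+\tau\|\chi\|_R^2\right).$$

**Proof.** Let $\mathcal V$ and $\mathcal V'$ be the spans of the first and last $\tau$ columns of $R^{-1}$. Let $E$ be the matrix that reverses coordinates. Since $E\bar RE=R$, the map $p\mapsto E\bar p$ is an $R$-isometry from $\mathcal V$ onto $\mathcal V'$.

*Location of the two spaces.* The polynomials $z^s\varphi^{[L-s]}$, $0\le s<\tau$, form an $R$-orthonormal basis of $\mathcal V$. Indeed, the $s$th one vanishes in the coordinates below $s$, and its product with $R$ vanishes in the coordinates above $s$. If $p\in\mathcal V$ has coefficients $c_s$ in this basis, Lemma 1(a) gives

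$$\sum_l(l-\tau)_+|p_l|^2\le\frac K2\Big(\sum_s|c_s|\Big)^2\le\frac{K\tau}2\|p\|_R^2.$$

Consequently, using the isometry for the second bound,

$$\mathcal D(p)\le3K\tau\|p\|_R^2\quad(p\in\mathcal V),\qquad\mathcal D(q^\sharp)\le3K\tau\|q\|_R^2\quad(q\in\mathcal V'). \tag{18}$$

*Angle between the two spaces.* Let $U$ consist of the first $\tau$ columns of $I$. The columns of $V=R^{-1}\Phi^{-H}U$ span $\mathcal V$, and the first of them is $\varphi$. The columns of $V'=E\bar V$ span $\mathcal V'$. By (12) and Lemma 1(b), both $R$-Gram matrices are at least $(1-\tau\kappa)I$.

Putting $\bar w=1/\zeta$ in (11) gives

$$\frac{\sum_{k,l}(R^{-1}E)_{kl}z^k\zeta^l}{\varphi(z)\varphi(\zeta)}=\frac{\beta(\zeta)-\beta(z)}{\zeta-z}.$$

Hence

$$V^HRV'=U^H\Phi^{-1}R^{-1}E\,\Phi^{-\mathrm T}U=(\beta_{k+l+1})_{0\le k,l<\tau}.$$

Each row of this matrix has squared norm at most $\kappa$. Thus, for $p\in\mathcal V$ and $q\in\mathcal V'$,

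$$|p^HRq|\le\tfrac12\|p\|_R\|q\|_R,\qquad|\varphi^HRq|^2\le2\kappa\|q\|_R^2. \tag{19}$$

*The bound on $M$.* The matrix $X$ is supported in its two off-diagonal $\tau\times\tau$ corners. A singular value decomposition therefore gives

$$H=Z+Z^H,\qquad Z=\sum_i\gamma_ip_iq_i^H,$$

with $\gamma_i\ge0$ and $R$-orthonormal systems $p_i\in\mathcal V$, $q_i\in\mathcal V'$. By (19), the matrix $(q_i^HRp_k)$ has norm at most $1/2$. Hence $|\operatorname{tr}(ZRZR)|\le\frac14\sum\gamma_i^2$, and

$$N^2=2\sum_i\gamma_i^2+2\operatorname{Re}\operatorname{tr}(ZRZR)\ge\sum_i\gamma_i^2.$$

The matrices with columns $p_i$ and $q_i$ have Euclidean operator norm at most one. Since $L-|k-l|\le k+(L-l)$, (18) gives

$$M(H)\le4M(Z)\le4\sum_i\gamma_i^2\left(\mathcal D(p_i)+\mathcal D(q_i^\sharp)\right)\le24K\tau N^2.$$

*The bound on $\chi$.* Put $p=ZR\varphi$ and $q=Z^HR\varphi\in\mathcal V'$. By (19), $\|p\|_R^2\le2\kappa N^2$. By (14), $\chi=q+p'$, where $p'=p-\operatorname{Re}(\varphi^HRp)\varphi$ satisfies $\|p'\|_R\le\|p\|_R$. Therefore

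$$\mathcal D(\chi^\sharp)\le2\mathcal D(q^\sharp)+2L\|p'\|^2\lesssim K\tau\left(\|\chi\|_R^2+\kappa N^2\right)+L\kappa N^2.$$

Since $\tau\kappa\le1$ and $L\kappa=3K$, the lemma follows. ∎

### A.4. Summation over scales

Let $\mathcal S$ be the space of score matrices of Hermitian Toeplitz perturbations. Let $\mathcal S_\tau$ be the subspace considered in Lemma 3. A score matrix is $R$-orthogonal to $\mathcal S_\tau$ exactly when it satisfies the hypothesis of Lemma 2.

Put $\tau_\nu=2^{-\nu}t$ for $0\le\nu\le1+\log_2t$. Decompose $H=\sum_\nu H_\nu$ orthogonally along the chain

$$\mathcal S\supset\mathcal S_t\supset\mathcal S_{t/2}\supset\cdots\supset\mathcal S_1\supset\mathcal S_{1/2}:=\{0\}.$$

Then $\|H_\nu\|_R\le N$, and $H_\nu$ is $R$-orthogonal to $\mathcal S_{\tau_\nu}$. For $\nu\ge1$ we also have $H_\nu\in\mathcal S_{2\tau_\nu}$.

Let $\chi^{(\nu)}$ be the polynomial (14) associated with $H_\nu$. Lemma 2, or (14) for the last piece, gives $\|\chi^{(\nu)}\|_R^2\le9N^2/\tau_\nu$. It follows that $\mathcal D(\chi^{(\nu)\sharp})\lesssim KN^2$ for every $\nu$. For $\nu=0$ this uses $\mathcal D(\chi^\sharp)\le L\|\chi\|^2$, and for $\nu\ge1$ it uses Lemma 3.

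By (16), Lemma 3 and the trivial bound $M(H_0)\le LN^2$,

$$\Delta(H_\nu)\lesssim K^2N^2,\qquad M(H_\nu)\lesssim2^{-\nu}LN^2. \tag{20}$$

For $r\ge1$, the weighted arithmetic–geometric mean inequality gives

$$\lambda_\alpha\le2\cdot2^{-\nu/4}\left(2^\nu\frac nL+\frac{r^2}{K^2}\right).$$

By (15) and (20), the positive-degree part of $H_\nu$ has $*$-norm $O(2^{-\nu/8}N)$. These bounds sum to $O(N)$. The degree-zero part of $H$ has $*$-norm at most $\|H\|_F\le N$. This proves Theorem 3. ∎

## Appendix B. Proof of Theorem 1

If $m\ge L^2$, then $W=\mathcal H$ almost surely. Assume $m<L^2$, and scale each scene so that $\sigma^2=1$.

By (4), we must approximate each score matrix in the $R$-norm. This norm has arbitrarily large weights on the signal subspace, so we make the approximation exact there. The head-and-tail argument below is standard in randomized approximation [14,15]. We add exact constraints and make them hold for all source directions at once.

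We use two Gaussian estimates [14,16]. Let $\Omega$ be a standard Gaussian matrix with $d$ rows and $m$ columns, let $A$ be fixed, and let $x>0$. Each of the following fails with probability at most $e^{-x^2/2}$:

$$s_{\min}(\Omega)\ge\sqrt m-\sqrt d-x\quad(d\le m),\qquad\|A\Omega\|\le\|A\|_F+\|A\|(\sqrt m+x). \tag{21}$$

### B.1. A net of constraints

Let $q$ be a monic polynomial of degree $K$ with all roots on the unit circle, repetitions allowed. Let $\Pi_q$ project onto its multiples of degree less than $L$. Let $\mathcal P_q$ be the orthogonal projection on $\mathcal H$ given by

$$\mathcal P_qY=Y-\Pi_qY\Pi_q.$$

Its rank is $L^2-(L-K)^2\le2KL$. If the roots of $q$ include every $e^{-j\omega_i}$ of a scene, then $R\Pi_q=\Pi_q$. In that case

$$\mathcal P_qY=0\quad\Longrightarrow\quad\|Y\|_R=\|Y\|_F. \tag{22}$$

The Mahler measure $\mu(p)=\exp\int\log|p|$ is multiplicative, and $\mu(q)=1$. Its standard coefficient bounds give

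$$\|qp\|\ge\mu(qp)=\mu(p)\ge2^{-L}\|p\|\qquad(\deg p<L).$$

Moving each root by at most $\gamma$ changes $q$ by at most $K2^K\gamma$ on the circle. It therefore changes $\Pi_q$ by at most $K2^{K+L}\gamma\le8^L\gamma$ in operator norm.

Take $\gamma=64^{-L}$. We obtain a net of at most $(4\cdot64^L)^K\le e^{5KL}$ polynomials, such that every $q$ has a net point $q_0$ with

$$\|\mathcal P_q-\mathcal P_{q_0}\|\le2\cdot8^{-L}. \tag{23}$$

### B.2. Approximation at a net point

Work in the basis $F_\alpha$, and let $\Sigma=\operatorname{diag}(\lambda_\alpha^{-1})$. Then $W$ is the range of $\Sigma^{1/2}\Omega$, and $b:=\operatorname{tr}\Sigma\le14KL$ by (9).

Let $\mathcal T$ be spanned by eigenvectors for the $\lfloor m/8\rfloor$ largest eigenvalues of $\Sigma$. Let $\Sigma_1$ be $\Sigma$ with these eigenvalues set to zero, so that $\|\Sigma_1\|\le8b/m$. For a net point $q_0$, put

$$\mathcal F=\mathcal T+\Sigma^{1/2}\operatorname{range}\mathcal P_{q_0}.$$

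Its dimension is at most $m/4$ when $C\ge16$.

Apply (21) with $x=\sqrt m/4$ and $x=\sqrt m$, respectively. Except with probability $e^{5KL-m/32}+e^{-m/2}$, both of the following hold:

- For every net point, $P_{\mathcal F}\Omega$ maps onto $\mathcal F$ with least singular value at least $\sqrt m/4$.
- $\|\Sigma_1^{1/2}\Omega\|\le7\sqrt b$.

For $C\ge320$ the exceptional probability is at most $2e^{-m/64}$. Fix an $\Omega$ with both properties.

Given $Y=\Sigma^{1/2}h\in\mathcal H$, let $x$ be the least-norm solution of $P_{\mathcal F}(h-\Omega x)=0$. Then $\|x\|\le4\|h\|/\sqrt m$. Define $SY=\Sigma^{1/2}\Omega x\in W$.

Since $h-\Omega x\perp\mathcal F$, the residual $Y-SY$ equals $\Sigma_1^{1/2}(h-\Omega x)$ and is annihilated by $\mathcal P_{q_0}$. As $\|h\|=\|Y\|_*$, we obtain

$$\mathcal P_{q_0}(Y-SY)=0,\qquad\|Y-SY\|_F\le\delta\|Y\|_*,\qquad\delta=31\sqrt{b/m}. \tag{24}$$

We take $C$ large enough that $\delta\le1$.

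### B.3. Passage to every scene

Fix a scene and a score matrix $H$. Choose $q$ as in (22) and $q_0$ as in (23). Define

$$Y_0=H,\qquad Y_{i+1}=\mathcal P_q(Y_i-SY_i)=(\mathcal P_q-\mathcal P_{q_0})(Y_i-SY_i).$$

By (8), $\|\cdot\|_*\le2^L\|\cdot\|_F$. Hence (23) and (24) give $\|Y_{i+1}\|_*\le\frac12\|Y_i\|_*$. The series $G=\sum_iSY_i$ converges in $W$, and

$$H-G=\sum_i(I-\mathcal P_q)(Y_i-SY_i).$$

Thus $\mathcal P_q(H-G)=0$ and $\|H-G\|_F\le2\delta\|H\|_*$. By (22) and Theorem 3,

$$\|H-G\|_R^2\lesssim\frac{KL}m\,\|H\|_R^2.$$

For large $C$, (4) now gives (6). Every parameter derivative of $R$ is Hermitian Toeplitz, so inverting the information matrices gives the claim about $V_W$. ∎

## Appendix C. Proof of Theorem 2

Let $m=\dim W$, and let $P_W$ be the Frobenius-orthogonal projection onto $W$. In this appendix we use the centered unit steering vectors

$$a(x)_l=L^{-1/2}\exp\left(2\pi jx\,\frac{l-(L-1)/2}{L}\right).$$

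This rescales angles and powers by constants and leaves the ratios $V_W/\operatorname{CRLB}$ unchanged.

### C.1. A consequence of efficiency

Take a target at $x_0$ and at most $K-1$ interferers. Let $\Pi$ project onto the orthogonal complement of the interferers' steering vectors, and put $v=\Pi a(x_0)$ and $u=\Pi a'(x_0)$. Suppose that $u$ and $v$ are nonzero and orthogonal.

Set $w=u$ under the hypothesis on angles, and $w=v$ under the hypothesis on powers. We claim that

$$Y=vw^H+wv^H\quad\text{satisfies}\quad\|P_WY\|_F^2\ge\frac\eta5\|Y\|_F^2. \tag{25}$$

Give the target and the noise unit power, and give each interferer power $Q$. Let $Y_1=\Pi(\partial_\vartheta R)\Pi$ for the target parameter $\vartheta$. Thus $Y_1=Y$ for the angle and $Y_1=Y/2$ for the power. The constraints in (5) are met in $\mathcal H$ by, respectively,

$$G_0=\frac Y{\|Y\|_F^2},\qquad G_0=\frac1{\|v\|^2}\left(\frac{vv^H}{\|v\|^2}-\frac{uu^H}{\|u\|^2}\right).$$

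Since $\Pi R\Pi=\Pi+vv^H$ and $\|v\|\le1$, both satisfy $\|G_0\|_R^2\le5/\|Y_1\|_F^2$.

By hypothesis there is then a $G_Q\in W$ with $\langle G_Q,\partial_\vartheta R\rangle=1$ and

$$\|G_Q\|_F^2+Q\sum_{\text{interferers}}\|G_Qa(x_i)\|^2\le\|G_Q\|_R^2\le\frac5{\eta\|Y_1\|_F^2}.$$

Let $G\in W$ be a limit point as $Q\to\infty$. Then $G=\Pi G\Pi$, so

$$1=\langle G,Y_1\rangle\le\|G\|_F\|P_WY_1\|_F.$$

This proves (25). Note also that $\|Y\|_F^2\ge2\|v\|^2\|w\|^2$ in both cases.

### C.2. One source

With no interferers, $u\perp v$, $|v_l|^2=1/L$ and $|w_l|^2\le3\|w\|^2/L$. Let $x_0$ be uniform on $[0,L]$. Parseval's identity and Cauchy–Schwarz along each diagonal give

$$\mathbb E|w^HGv|^2\le3\|w\|^2\|G\|_F^2/L.$$

Sum over an orthonormal basis of $W$ and use (25). The result is

$$m\ge\eta L/30. \tag{26}$$

### C.3. Random gaps in a grid of interferers

Put

$$n_0=\lfloor(K-1)/2\rfloor,\qquad p=c_1\eta,\qquad n=\lfloor p^2n_0\rfloor,$$

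where $c_1\le1/2$ is a small absolute constant. If $n<1/p$, then $K\lesssim\eta^{-3}$, and (26) already proves (7). Assume $n\ge1/p$.

Choose $x_0$ uniformly from $\{1/2,3/2,\ldots,L-1/2\}$. For half-integers $s\in(-L/2,L/2]$, put $b_s=a(x_0+s)$. Up to order and signs, these vectors form the fixed orthonormal basis $a(0),\ldots,a(L-1)$.

Place interferers at all $x_0+s$ with $|s|<n_0$. For each $s\in(n,2n)$ independently, remove the pair at $x_0\pm s$ with probability $p$. Let $\xi_s$ be the indicator of removal. At most $K-1$ interferers remain.

The coordinates of $v$ and $u$ vanish at occupied positions. At the other positions, the Dirichlet kernel and its derivative give

$$b_s^Hv=\frac{\sin\pi s}{L\sin(\pi s/L)},\qquad b_s^Hu=\frac{\pi\sin(\pi s)\cos(\pi s/L)}{L^2\sin^2(\pi s/L)}. \tag{27}$$

The first expression is even in $s$. The second is odd, and vanishes at $s=L/2$ if that position occurs. Hence $u\perp v$. Both vectors are nonzero because the position $s=n_0+1/2<L/2$ is free. So (25) holds for every realization.

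The expressions in (27) are $O(|s|^{-1})$ and $O(s^{-2})$. They have exactly these orders when $|s|<2n\le L/4$. Rescale $v$ by $\sqrt{n/p}$ and $u$ by $\sqrt{n^3/p}$, which does not affect (25).

For $n<|s|<2n$, each coordinate of $v$ and $w$ is now $\xi_{|s|}$ times a deterministic real number of magnitude $\asymp(pn)^{-1/2}$. The coordinates with $|s|>n_0$ have squared sum $O(n/(pn_0))=O(p)$. In particular,

$$\mathbb E\|Y\|_F^2\gtrsim\mathbb E\Big(\frac1{pn}\sum_{n<s<2n}\xi_s\Big)^2\ge1. \tag{28}$$

Condition on $x_0$. Let $v^\circ,w^\circ$ be the centered versions of $v,w$, and put $Y^\circ=v^\circ w^{\circ H}+w^\circ v^{\circ H}$. The means of $v$ and $w$ have squared norm $O(p)$, and the centered vectors have expected squared norm $O(1)$. Therefore

$$\mathbb E\|Y-Y^\circ\|_F^2\lesssim p.$$

In the basis $b_s$, the matrix $Y^\circ$ is supported on $n<|s|,|s'|<2n$. Its $(s,s')$ entry is a deterministic $O(1/(pn))$ multiple of $(\xi_{|s|}-p)(\xi_{|s'|}-p)$. Only entries with $|s|=|s'|$ can have nonzero mean, so

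$$\|\mathbb EY^\circ\|_F^2\lesssim1/n\le p.$$

Every entry has variance $O(1/(pn^2))$. Entries with different unordered pairs $\{|s|,|s'|\}$ are uncorrelated, and each pair labels at most eight entries. Thus, for any fixed $G\in\mathcal H$,

$$\mathbb E\langle G,Y^\circ-\mathbb EY^\circ\rangle^2\lesssim\frac1{pn^2}\sum_{|s|,|s'|<2n}|b_s^HGb_{s'}|^2.$$

Now average over $x_0$. A given entry of $G$ in the fixed Fourier basis appears in this sum with probability at most $4n/L$. Summing over an orthonormal basis of $W$, and adding the two $O(p)$ terms, gives

$$\mathbb E\|P_WY\|_F^2\lesssim p+\frac m{pnL}.$$

With (25) and (28), this implies $\eta\lesssim p+m/(pnL)$, with a constant independent of $c_1$. Choose $c_1$ small enough to absorb the first term. Then

$$m\gtrsim\eta\,pnL\gtrsim\eta^4KL.$$

This proves Theorem 2. ∎
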